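# How Late On-Policy Distillation Can Relapse: Nearly Tight Limits on Local Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2026) prove that on-policy distillation (OPD) reduces its loss when the teacher is close to the student in a shared parameter space. Their guarantee lasts for a time that shrinks as rollouts get longer. We determine how far it can be extended. Let $M$ be the rollout length, let $\rho\le1/8$ be the teacher–student distance with logit gradients normalized to norm at most one, and put $\kappa=M\rho^2$. For every sufficiently large $\kappa$, we construct a log-linear student whose loss under the OPD flow falls almost to zero, stays there for time $\exp(\kappa^{1-o(1)})$, and then rises to at least twice its initial value. This *relapse* also occurs, with high probability, under minibatch SGD with learning rate at most $\kappa^{-4}$. Conversely, for students with bounded logit Hessians, the loss along the flow is at most $9e^{6\kappa}\rho^2/t$ on a time interval independent of $M$. For log-linear students this interval is infinite. Their worst-case time to bring the loss permanently below $\varepsilon\rho^2$, for small $\varepsilon$, is therefore $\varepsilon^{-1}\exp(\kappa^{1+o(1)})$ as $\kappa\to\infty$, although the time-averaged loss needs only $O(1/\varepsilon)$.

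## 1 Introduction

On-policy distillation trains a student to match a teacher on prefixes that the student generates (Agarwal et al., 2024). The usual update treats those prefixes as fixed. It is therefore not the gradient of the loss being monitored, and that loss need not decrease.

Zhao et al. (2026) study this update in continuous time. For a teacher at distance $\rho$ in the student's parameter space, they prove a local recovery bound. It holds up to a time of order $1/(M\rho)$, where $M$ is the rollout length, so it covers one unit of time only when $\rho=O(1/M)$. Their experiments also show that recovery can be undone. In one run whose teacher was obtained from the student by reinforcement learning, the loss reduction reaches 96% and later falls back to 31%, for reasons the logs do not identify (their Appendix H.2). This leads us to ask:

*Once OPD has matched a nearby teacher, how late can the loss come back?*

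We show that the answer is governed by $\kappa=M\rho^2$, the scale of the sequence-level KL divergence between the two models. All results assume the normalization of Section 3 and $\rho\le1/8$. We make three contributions:

- For large $\kappa$, we construct a log-linear instance that relapses after time $\exp(\kappa^{1-o(1)})$, under both the flow and SGD with a polynomially small learning rate. The student never moves away from the teacher, and no token probability is close to zero (Section 4).

- For students with bounded logit Hessians, we prove that along the flow the detached gradient can regrow by a factor of at most $3e^{2\kappa}$, and that the loss is at most $9e^{6\kappa}\rho^2/t$. Both bounds hold on an interval independent of $M$ (Section 5.1).

- For log-linear students, we deduce that the worst-case time to lasting recovery at a fixed small tolerance is polynomial in $M$ if $\rho^2=O(\log M/M)$. It is superpolynomial if $\rho^2\ge(\log M)^{1+c}/M$ for a fixed $c>0$ (Section 5.2).

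## 2 Related Work

**Dynamics of on-policy distillation.** Czarnecki et al. (2019) observe that student-driven distillation need not follow a gradient field. Zhao et al. (2026) and Hong et al. (2026) separate changes in predictions from changes in visited prefixes, and Zhang et al. (2026) analyze individual updates at a fixed prefix. Strauss et al. (2026) prove an $\exp(\Omega(M^2))$ lower bound for *sequence-level* OPD with a distant, nearly deterministic teacher. Token-level OPD solves their instance quickly. Our lower bound concerns token-level OPD with a nearby teacher, and it bounds the last time at which the loss is large.

**Average and last iterates.** No-regret arguments control the average loss in online imitation learning (Ross et al., 2011; Yan et al., 2020), and our time-averaged bound is an argument of this kind. Cheng and Boots (2018) show that the last policy of value aggregation can diverge. They, Lee et al. (2019) and Perdomo et al. (2020) obtain last-iterate convergence when strong convexity dominates the sensitivity of the data distribution. We assume no lower bound on curvature and quantify the gap between average and last iterates.

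**Proof techniques.** Li et al. (2021) use a chain of threshold crossings to prove exponential lower bounds for softmax policy gradient. Their stages slow down, while ours must speed up within a fixed budget of parameter distance. The nested supplies that achieve this resemble the depots of the jeep problem (Fine, 1947). Our upper bound adapts a standard potential for convex optimization (see Taylor and Bach, 2019). It controls negative curvature through the loss, as Richards and Kuzborskij (2021) do for shallow networks.

## 3 Preliminaries

**Notation.** The vocabulary and prompt set are finite. A response $y$ has length $1\le N\le M$, determined by a fixed stopping rule, and prefixes $s_1,\dots,s_N$. The student is $\pi_\theta(a\mid s)\propto\exp f_\theta(s,a)$ and the teacher is $\pi_{\theta_T}$. Training starts at $\theta_0$, and
$$\Delta=\theta_T-\theta_0,\qquad \rho=\|\Delta\|,\qquad \kappa=M\rho^2 .$$

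**On-policy distillation.** Let $\ell(\theta;s)=D_{\rm KL}(\pi_\theta(\cdot\mid s)\,\|\,\pi_{\theta_T}(\cdot\mid s))$ and $\widehat{\mathcal L}=N^{-1}\sum_i\ell(\theta;s_i)$. With expectations over student rollouts, the loss and the *detached gradient* are
$$\mathcal L(\theta)=\mathbb E\widehat{\mathcal L},\qquad g(\theta)=\mathbb E\nabla_\theta\widehat{\mathcal L}.$$
Writing $S=\sum_i\nabla\log\pi_\theta(y_i\mid s_i)$, we have $\nabla\mathcal L=g+\mathbb E[\widehat{\mathcal L}S]$. The *OPD flow* is $\dot\theta=-g(\theta)$.

By *SGD* we mean $\theta^{(i+1)}=\theta^{(i)}-\eta\widehat g_i$, where $\widehat g_i$ averages $\nabla_\theta\widehat{\mathcal L}$ over a batch of fresh rollouts. For SGD we set $\theta(t)=\theta^{(\lfloor t/\eta\rfloor)}$.

**Regularity.** We assume that the logits are $C^2$ on a neighborhood of the closed ball of radius $2\rho$ about $\theta_T$, and that there
$$\|\nabla f_\theta(s,a)\|\le1,\qquad \|\nabla^2f_\theta(s,a)\|_{\rm op}\le\beta,\qquad 0<\rho\le\tfrac18 .\tag{R}$$
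A $C^2$ policy whose score is bounded by $B$ and is $L_s$-Lipschitz satisfies (R) whenever $B\rho\le1/8$. To see this, take $f=\log\pi$ and rescale parameters by $B$ and time by $B^2$. Then $\beta=L_s/B^2$, and $\kappa=MB^2\rho^2$ in the original units. We call an instance *log-linear* if its logits are affine in $\theta$, so that $\beta=0$.

**The existing guarantee.** Let $(\lambda_i,e_i)$ be the eigenpairs of the token-averaged Fisher matrix $H(\theta_0)$, and put $E_\Delta(\delta)=\frac12\sum_{\lambda_i\le\delta}\lambda_i\langle e_i,\Delta\rangle^2$. Theorem 5.2 of Zhao et al. (2026) assumes the score bounds and a Lipschitz Hessian of $\mathcal L$. For every $\delta>0$, it gives
$$\mathcal L(\theta(t))\le e^{-\delta t}\mathcal L(\theta_0)+E_\Delta(\delta)+O(\rho^3+\rho^4/\delta)\tag{3.1}$$
for $t\le1/(2C_g\rho)$, where $C_g=\frac32BL_s+(M+1)B^3$. The hidden constant also depends on $M$.

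## 4 Late Loss Relapse in On-Policy Distillation

### 4.1 Main Result

**Theorem 4.1 (Late relapse).** *There is an absolute constant $\kappa_0$ with the following property. Let $\rho\le1/8$ and $\kappa=M\rho^2\ge\kappa_0$. There is a log-linear instance satisfying* (R), *with one prompt, two tokens, responses of length $M$ and at most $\kappa$ parameters, and a time $T$ with*
$$\kappa\,2^{-22\sqrt{\log_2\kappa}}\le\log_2T\le\kappa,$$
*such that the OPD flow satisfies:*

1. $\mathcal L(\theta_0)\ge2^{-28}\rho^2$;
2. $\mathcal L(\theta(t))\le\rho^2(e^{-t/7}+1/T)$ *for all* $0\le t\le T$;
3. $\mathcal L(\theta(t^\star))\ge2\mathcal L(\theta_0)$ *for some* $t^\star\in(T,384T]$.

*For SGD with any batch size and $0<\eta\le\kappa^{-4}$, the same holds with probability at least $1-1/\kappa$, after adding $2\rho^2/\kappa^2$ to the bound in item 2.*

Appendices A and B contain the proof. Throughout the run, the distance to the teacher is nonincreasing and every next-token probability lies in $[0.43,0.57]$. The relapse is caused by detaching the prefixes, since the flow along $-\nabla\mathcal L$ cannot increase the loss.

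### 4.2 Construction

We hide most of the parameter error in a coordinate that rollouts almost never test. OPD slowly passes a little of that error to a second coordinate. This makes a new family of prefixes likely, and training on them passes error to a third coordinate twice as fast. After $n$ stages, the error reaches a coordinate tested by a quarter of all rollouts.

The difficulty is to keep the fast stages inactive until their turn. Call $M$ times the square of a coordinate its *energy*, so that the total available is $\kappa$. A test on $M$ tokens can suppress a stage by a factor $2^{-j}$ if the tested coordinate has energy of order $j$ when active. If every stage drew on the original hidden coordinate, the total cost would be of order $n^2$, giving only $n\approx\sqrt\kappa$. We instead let stage $k$ draw on a *parent* $p(k)$, which is usually a recent stage.

Put $m=\lfloor M/4\rfloor$, $\omega=m/M\in[\frac15,\frac14]$ and $A_0=m\rho^2/(16+2^{-19})$.

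**Lemma 4.2 (Supply schedule).** *For large $\kappa$, there are an integer $n$, parents $p(k)\in\{0,\dots,k-1\}$ and numbers $A_k>0$ for $1\le k\le n$, such that $A_n=2^{-19}A_0$ and*
$$\kappa\,2^{-22\sqrt{\log_2\kappa}}+3\le n\le\kappa/64-1,\tag{4.1}$$
$$\sum_{j:\,p(j)=k}A_j\le2^{-18}A_k\qquad(0\le k\le n),\tag{4.2}$$
$$\min(A_{k-1},A_k)\ge4(k-p(k))+4\ln\kappa\qquad(1\le k\le n).\tag{4.3}$$

**Parameters.** Let $u_*,u_0,\dots,u_n$ be the coordinate vectors of $\mathbb R^{n+2}$, and let $c_k=\sqrt{A_k/m}$. Set
$$\theta_T=0,\qquad\theta_0=4c_0u_0+c_nu_*,\qquad v_k=\tfrac12\Bigl(u_k-64\frac{c_k}{c_{p(k)}}u_{p(k)}\Bigr).$$
Then $\|\theta_0\|=\rho$, and $\|v_k\|\le1$ by (4.2).

**Policy.** Tokens are $a=\pm1$, with logits $f_\theta(s,a)=a\langle\theta,\phi(s)\rangle$. A response consists of four blocks of $m$ tokens followed by padding. The feature $\phi(s)$ is zero unless specified below.

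1. The first block consists of fair coins. If its first $+1$ is at position $n+2-k$ for some $1\le k\le n$, the response enters branch $k$. Otherwise it enters branch $*$.
2. The second block has feature $u_k$ in branch $k$ and $u_*$ in branch $*$. Let $\bar y$ be the mean of its tokens.
3. In branch $k$, the third block has feature $v_k$ if $k=1$ or $\bar y\ge\tanh(2c_k)$.
4. In branch $k<n$, the fourth block has feature $v_{k+1}$ if $\bar y\ge\tanh(5c_k)$.

The first block is long enough by (4.1). Branch $k$ has probability $w_k=2^{k-n-2}$, and branch $*$ has probability $w_*\ge1/2$. We also put $w_0=2^{-n-2}$. The third block keeps a stage running once it has started, and the fourth starts the next stage. The coordinate $u_*$ supplies the initial loss, which OPD removes quickly.

## 5 Limits of Local Recovery

### 5.1 A Last-Iterate Guarantee

**Theorem 5.1.** *Assume* (R), *and put $T_{\rm loc}=(2\beta\rho)^{-2}$, with $T_{\rm loc}=\infty$ if $\beta=0$. For all finite $0\le s\le t\le T_{\rm loc}$, the OPD flow satisfies*
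$$\|\theta(t)-\theta_T\|^2+\int_0^t\mathcal L(\theta(u))\,du\le2\rho^2,\tag{5.1}$$
$$\|g(\theta(t))\|\le3e^{2\kappa}\|g(\theta(s))\|,\tag{5.2}$$
$$t\,\mathcal L(\theta(t))\le9e^{6\kappa}\rho^2.\tag{5.3}$$

Appendix C contains the proof. The main observation is that a single quantity, $g^\top Hg$, measures both how quickly the rollout distribution moves and how strongly the gradient is damped. The damping absorbs the distribution shift, apart from a growth rate of order $M\mathcal L$, whose time integral is $O(\kappa)$. Compared with (3.1), the bound omits the spectral refinement but holds on an interval that does not shrink with $M$.

### 5.2 The Worst-Case Settling Time

Let $\mathcal T(M,\rho,\varepsilon)$ be the supremum of the times at which the flow has $\mathcal L(\theta(t))>\varepsilon\rho^2$. The supremum is over all log-linear instances satisfying (R) with the given $M$ and $\rho$.

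**Corollary 5.2.** *Let $\rho\le1/8$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le2^{-28}$. With $T$ as in Theorem 4.1,*
$$2^{-28}\,T/\varepsilon\le\mathcal T(M,\rho,\varepsilon)\le9e^{6\kappa}/\varepsilon .$$
*Thus $\mathcal T=\varepsilon^{-1}\exp(\kappa^{1+o(1)})$ as $\kappa\to\infty$. The best possible factor in* (5.2) *is also $\exp(\kappa^{1+o(1)})$.*

For example, fix $\varepsilon$ and take $\rho=M^{-a}$. The settling time is bounded when $a\ge1/2$, by (5.3), and equals $\exp(M^{1-2a+o(1)})$ when $0<a<1/2$. In both cases, (5.1) shows that a uniformly random checkpoint from $[0,2/\varepsilon]$ has expected loss at most $\varepsilon\rho^2$.

The spectral terms of (3.1) give no warning of the relapse.

**Corollary 5.3.** *The instance of Theorem 4.1 has $E_\Delta(1/14)\le\rho^2/T$. Suppose that* (3.1) *holds for all log-linear instances satisfying* (R), *for $t\le1/(C\rho)$ and with remainder $C\rho^3+C^2\rho^4/\delta$, where $C$ depends only on $M$. Then $C=\Omega(\sqrt M)$.*

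## 6 Conclusion

For log-linear students with a nearby teacher, the time-averaged OPD loss converges at a rate independent of rollout length. In the worst case, a guarantee for the last iterate costs an additional factor $\exp((M\rho^2)^{1+o(1)})$. A long period of nearly zero loss and gradient therefore does not certify that training has settled.

The exponents in our two bounds differ by a factor $2^{O(\sqrt{\log\kappa})}$, which we have not closed. The construction is asymptotic and its constants are very large. It shows that the regularity conditions permit relapse, but it does not identify the cause of the increase that Zhao et al. (2026) observed under AdamW.

## References

- Agarwal, R., et al. (2024). On-policy distillation of language models: Learning from self-generated mistakes. *ICLR*.
- Cheng, C.-A. and Boots, B. (2018). Convergence of value aggregation for imitation learning. arXiv:1801.07292.
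- Czarnecki, W. M., et al. (2019). Distilling policy distillation. *AISTATS*.
- Fine, N. J. (1947). The jeep problem. *American Mathematical Monthly* 54.
- Hong, G. Z., et al. (2026). Learning dynamics of on-policy distillation. arXiv:2611.08016.
- Lee, J., Cheng, C.-A., Goldberg, K. and Boots, B. (2019). Continuous online learning and new insights to online imitation learning. arXiv:1912.01261.
- Li, G., Wei, Y., Chi, Y., Gu, Y. and Chen, Y. (2021). Softmax policy gradient methods can take exponential time to converge. *COLT*.
- Perdomo, J. C., Zrnic, T., Mendler-Dünner, C. and Hardt, M. (2020). Performative prediction. arXiv:2002.06673.
- Richards, D. and Kuzborskij, I. (2021). Stability and generalisation of gradient descent for shallow neural networks without the neural tangent kernel. *NeurIPS*.
- Ross, S., Gordon, G. and Bagnell, J. A. (2011). A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*.
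- Strauss, H., Fowl, L. and Razin, N. (2026). Which tokens, in what order, and how fast? A theoretical analysis of on-policy distillation objectives. arXiv:2611.23397.
- Taylor, A. and Bach, F. (2019). Stochastic first-order methods: Non-asymptotic and computer-aided analyses via potential functions. *COLT*.
- Yan, X., Boots, B. and Cheng, C.-A. (2020). Explaining fast improvement in online imitation learning. arXiv:2007.02520.
- Zhang, X., et al. (2026). When students fail to learn from teachers: Learning dynamics of on-policy distillation. arXiv:2611.27125.
- Zhao, L., Zhao, Q., Zuo, B. and Zhan, Q. (2026). Why on-policy distillation sometimes fails: Vanishing learning signals. arXiv:2610.11247.

## Appendix A. Calculus of the construction

Throughout Appendices A, B and D, $\kappa$ exceeds a sufficiently large absolute constant.

### A.1 Proof of Lemma 4.2

We have $\kappa/85\le A_0\le\kappa/64$. Put
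$$D=\lfloor\sqrt{\log_2A_0}\rfloor-10,\qquad q=2^D,\qquad R_d=A_0(2^{19}q)^{d-D}.$$
Since $A_0\ge2^{(D+10)^2}$, we have $R_0\ge16q$. Also $q\ge\ln\kappa$.

Define ordered lists of weighted nodes recursively. A level-0 list is a single node of weight $R_0$, which is its head. A level-$d$ list consists of:

- a head of weight $R_d$;
- then $q$ lists of level $d-1$;
- then a tail of weight $qR_{d-1}=2^{-19}R_d$.

The head is the parent of the tail and of the heads of the $q$ sublists. Number the nodes of the level-$D$ list $0,\dots,n$, and let $A_k$ be their weights. Then $A_n=2^{-19}A_0$. The children of a level-$d$ head have total weight $2qR_{d-1}=2^{-18}R_d$, and other nodes have no children. This proves (4.2).

The list lengths satisfy $N_0=1$ and $N_d=qN_{d-1}+2$, so $q^d\le N_d\le3q^d$. Let $k$ be a child of a level-$d$ head. Then $k-p(k)\le3q^d$ and $A_k\ge R_{d-1}\ge q^{d-1}R_0$. Node $k-1$ is either that head or the last node of a level-$(d-1)$ list, so its weight is also at least $q^{d-1}R_0$. Now $q^{d-1}R_0\ge16q^d\ge12q^d+4\ln\kappa$, which proves (4.3).

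Finally, $2^{D^2}\le n+1\le3\cdot2^{D^2}\le A_0$, and
$$D^2\ge(\sqrt{\log_2A_0}-11)^2\ge\log_2\kappa-22\sqrt{\log_2\kappa}+114 .$$
These give (4.1). ∎

### A.2 Coordinate dynamics

At a prefix with $z=\langle\theta,\phi(s)\rangle$, the next token has mean $\tanh z$ and the loss is $\Lambda(z)=z\tanh z-\ln\cosh z$. We have $\Lambda'(z)=\chi(z)z$, where $\chi=\operatorname{sech}^2$ decreases in $|z|$. For $|z|\le1/2$,
$$\tfrac34\le\chi(z)\le1,\qquad\tfrac12\chi(z)z^2\le\Lambda(z)\le\tfrac12z^2.\tag{A.1}$$

Use the coordinates $x_k=\langle\theta,u_k\rangle/c_k$ and $x_*=\langle\theta,u_*\rangle/c_n$. Initially $x_0=4$, $x_*=1$, and all others vanish. We work in the set
$$\mathcal K=\{\theta:\ \|\theta\|\le\rho,\ \text{all coordinates are nonnegative}\}.$$
On $\mathcal K$ we have $x_0\le5$. Since every $A_k\ge1$, we also have $c_k\ge2\rho/\sqrt\kappa$ and $x_k\le\sqrt\kappa$.

Let $P_k(j)$ be the probability that $\bar y\ge\tanh(jc_k)$ in branch $k$. The expected number of blocks with feature $v_k$ is
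$$W_1=w_1,\qquad W_k=w_kP_k(2)+w_{k-1}P_{k-1}(5)\quad(k\ge2).$$
With $z_k=\langle\theta,v_k\rangle=\frac{c_k}2(x_k-64x_{p(k)})$, the loss is
$$\mathcal L=\underbrace{\omega w_*\Lambda(c_nx_*)}_{\mathcal L_*}+\underbrace{\omega\sum_{k=1}^n\bigl[w_k\Lambda(c_kx_k)+W_k\Lambda(z_k)\bigr]}_{\mathcal L_c}.\tag{A.2}$$

Differentiating with the $W_k$ held fixed gives $g$. The drift $b_k=-\langle g,u_k\rangle/c_k$ of $x_k$ is therefore
$$b_k=-\lambda_kx_k+J_k-\sum_{j:\,p(j)=k}\epsilon_jJ_j,\qquad J_k=G_k\,(64x_{p(k)}-x_k).\tag{A.3}$$
Here $\lambda_0=J_0=0$, and for $k\ge1$,
$$\lambda_k=\omega w_k\chi(c_kx_k)\in\Bigl[\frac{w_k}8,\frac{w_k}4\Bigr],\qquad G_k=\frac\omega4W_k\chi(z_k),\qquad\epsilon_k=\frac{64A_k}{A_{p(k)}}.$$
By (4.2), the $\epsilon_j$ in (A.3) sum to at most $2^{-12}$. The drift of $x_*$ is $b_*=-\lambda_*x_*$, where $\lambda_*=\omega w_*\chi(c_nx_*)\ge3/40>1/14$.

Call stage $k\ge1$ *open* if $k=1$, or $x_k\ge3$, or $x_{k-1}\ge6$. Call it *closed* if $k\ge2$, $x_k\le1$ and $x_{k-1}\le4$.

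**Lemma A.1.** *On $\mathcal K$, we have $0\le G_k\le w_k/8$. If stage $k$ is open, then $G_k\ge w_k/64$. If it is closed, then $G_k\le w_{p(k)}/\kappa$ and $|J_k|\le w_{p(k)}/32$.*

*Proof.* The first claim follows from $W_k\le\frac32w_k$.

By Hoeffding's inequality, the mean of $m$ independent signs deviates from its expectation by at least $d$ in a given direction with probability at most $e^{-md^2/2}$. Since $6c_k\le1/2$, consecutive values among $\tanh(c_k),\dots,\tanh(6c_k)$ differ by at least $3c_k/4$. Hence, for $j\in\{2,5\}$,
$$P_k(j)\le e^{-A_k/4}\ \text{ if }x_k\le j-1,\qquad P_k(j)\ge1-e^{-A_k/4}\ \text{ if }x_k\ge j+1 .$$

For an open stage, (4.3) gives $W_k\ge(1-1/\kappa)w_k/2$. Thus $G_k\ge\frac3{160}(1-1/\kappa)w_k\ge w_k/64$.

For a closed stage, (4.3) gives $G_k\le w_ke^{-(k-p(k))}/\kappa\le w_{p(k)}/\kappa$. Thus $|J_k|\le64w_{p(k)}/\sqrt\kappa\le w_{p(k)}/32$. ∎

### A.3 A common description of the flow and SGD

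A *$\nu$-path* is a right-continuous map $\theta:[0,\infty)\to\mathcal K$, starting at $\theta_0$, such that
$$\Bigl|x_k(t)-x_k(0)-\int_0^tb_k\Bigr|\le\nu\qquad\text{for all }t\ge0\text{ and }k\in\{*,0,\dots,n\}.$$

**Lemma A.2.** *The flow is a $0$-path. With probability at least $1-1/\kappa$, SGD with $\eta\le\kappa^{-4}$ is a $(1/\kappa)$-path. In both cases $\|\theta(t)\|$ is nonincreasing.*

*Proof.* A minibatch gradient has the form $\widehat H\theta$, where $\widehat H$ is an average of matrices $\chi(\langle\theta,\phi\rangle)\phi\phi^\top$. Thus $0\preceq\widehat H\preceq I$, and the off-diagonal entries of $\widehat H$ are nonpositive. The Fisher matrix $H=\mathbb E\widehat H$ has the same properties, and $g=H\theta$.

Along the flow, $\|\theta\|$ is therefore nonincreasing. Moreover, $e^t\theta(t)$ solves a linear equation with the entrywise nonnegative matrix $I-H(\theta(t))$, so its coordinates remain nonnegative.

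For SGD, $I-\eta\widehat H$ is an entrywise nonnegative contraction, so the iterates stay in $\mathcal K$. Since $\widehat H^2\preceq\widehat H$,
$$\|\theta^{(i+1)}\|^2\le\|\theta^{(i)}\|^2-\eta\|\widehat g_i\|^2 .$$
The martingale $Z_j=\eta\sum_{i<j}(g(\theta^{(i)})-\widehat g_i)$ consequently satisfies $\mathbb E\|Z_j\|^2\le\eta\rho^2$ for every $j$. By Doob's maximal inequality, $\sup_j\|Z_j\|\le\rho\kappa^{-3/2}$ except with probability at most $\eta\kappa^3\le1/\kappa$.

The vector $\theta(t)-\theta_0+\int_0^tg$ differs from $Z_{\lfloor t/\eta\rfloor}$ by at most $\eta\rho$. On this event its norm is at most $2\rho\kappa^{-3/2}$. Dividing by $c_k\ge2\rho/\sqrt\kappa$ completes the proof. ∎

**Lemma A.3 (Barriers).** *Let $x$ be a coordinate of a $\nu$-path, with drift $b$. Let $w\ge0$ be a constant and $d\ge0$ an integrable function.*

1. *If $b\ge w-d$ at all times in $[s,t)$ where $x<a$, then*
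$$x(t)\ge\min\{a,\ x(s)+w(t-s)\}-\int_s^td-2\nu .$$
2. *If $x(s)\le a$, and $b\le0$ at all times in $[s,t)$ where $x>a$, then $x(t)\le a+2\nu$.*

*Proof.* Every increment of $x$ is within $2\nu$ of the corresponding integral of $b$. If $x<a$ throughout $[s,t)$, integrate from $s$. Otherwise, integrate from times in $[s,t)$ with $x\ge a$, and let those times approach their supremum. This proves item 1. Item 2 is the same argument for $-x$ with $w=d=0$. ∎

## Appendix B. Proof of Theorem 4.1

Fix a $\nu$-path with $\nu\le1/\kappa$, and put $T=2^{n-3}$. The bounds on $T$ and on the dimension follow from (4.1).

Let $t_k=\inf\{t:x_k(t)\ge4\}$, and say that node $k$ has *fired* at time $t$ if $t\ge t_k$. Thus $t_0=0$. By right-continuity, $x_k(t_k)\ge4$ whenever $t_k$ is finite.

### B.1 Order and timing of the stages

Call a time $t$ *regular* if the following hold for every $k\in\{0,\dots,n\}$:

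- **(a)** $x_k(t)<1$ if $k\ge2$ and $t\le t_{k-1}$;
- **(b)** $x_k(t)>3$ if $t\ge t_k$;
- **(c)** $t<t_k+6/w_k$ if $k<n$ and $t<t_{k+1}$.

**Proposition B.1.** *We have $T<t_1\le t_n\le384T$. All stages $k\ge2$ are closed on $[0,T]$.*

*Proof.* Time $0$ is regular. By right-continuity, a decreasing limit of irregular times is irregular, so there is a first irregular time if there is any. Let $\bar t$ be the smaller of that time and $t_n$, taking the former to be $\infty$ if it does not exist. We show that $\bar t$ is finite and regular, which forces $\bar t=t_n$.

*Step 1: structure before $\bar t$.* If $k\ge2$ and $t_k<\bar t$, then (a) at time $t_k$ implies $t_{k-1}<t_k$. At any time $t<\bar t$, the fired nodes therefore form an initial segment $\{0,\dots,j\}$ with $j<n$. By (a), all stages beyond $j+1$ are closed. By (c), $t\in[t_j,t_j+6/w_j)$. Summing the lengths of these intervals over $j\ge k$ gives
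$$\bar t\le t_k+12/w_k\qquad\text{for every }k.\tag{B.1}$$
In particular, $\bar t\le12/w_0=384T$.

We also record a consequence of Lemma A.1. If stage $k$ is open, $x_{p(k)}>3$ and $x_k<7$, then
$$-\lambda_kx_k+J_k\ge w_k\Bigl(-\frac74+\frac{185}{64}\Bigr)\ge\frac98w_k.\tag{B.2}$$

*Step 2: (a) holds at $\bar t$.* Suppose $k\ge2$ and $\bar t\le t_{k-1}$. Stage $k$ and all later stages are closed on $[0,\bar t)$. There $b_k\le-w_kx_k/8+w_k/16$, which is nonpositive when $x_k>1/2$. Lemma A.3 gives $x_k(\bar t)\le1/2+2\nu<1$.

*Step 3: (b) holds at $\bar t$.* The case $t_k=\bar t$ is immediate, so suppose $t_k<\bar t$. Consider times in $[t_k,\bar t)$ with $x_k<7$, and let $j$ be a child of $k$. Before $t_{j-1}$, stage $j$ is closed and $J_j\le w_k/32$. From $t_{j-1}$ on, $J_j\le(w_j/8)\cdot64\cdot7=56w_j$. The sum in (A.3) is thus at most
$$d_k(t)=\sum_{j:\,p(j)=k}\epsilon_j\Bigl(\frac{w_k}{32}+56w_j\mathbf 1\{t\ge t_{j-1}\}\Bigr).$$
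Applying (B.1) to $k$ and to each $j-1$ yields
$$\int_{t_k}^{\bar t}d_k\le2^{-12}\Bigl(\frac{12}{32}+56\cdot24\Bigr)<\frac12 .$$
For $k=0$, Lemma A.3 with $w=0$ gives $x_0(\bar t)\ge4-\frac12-2\nu>3$. For $k\ge1$, condition (b) gives $x_k>3$ and $x_{p(k)}>3$ on $[t_k,\bar t)$, so (B.2) applies. Lemma A.3 then gives
$$x_k(t)\ge\min\{7,\ 4+w_k(t-t_k)\}-\tfrac12-2\nu>3\qquad(t_k\le t\le\bar t).\tag{B.3}$$

*Step 4: (c) holds at $\bar t$.* Suppose instead that $t_k+6/w_k\le\bar t<t_{k+1}$ for some $k<n$. On $[t_k+3/w_k,\bar t)$, stage $k+1$ is open, because either $k=0$ or (B.3) gives $x_k\ge6$. Its parent has fired, $x_{k+1}<4$, and all later stages are closed. By (B.2),
$$b_{k+1}\ge\bigl(\tfrac98-\tfrac1{32}\bigr)w_{k+1}\ge2w_k .$$
The interval has length at least $3/w_k$, so $x_{k+1}(\bar t)\ge6-2\nu>4$. This contradicts $\bar t<t_{k+1}$.

*Step 5: the first stage is slow.* We have shown that $t_n=\bar t\le384T$ and that all of $[0,t_n]$ is regular. Condition (a) then gives $t_1\le t_n$. Before $t_1$, all stages $k\ge2$ are closed. Since $x_0\le5$,
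$$b_1\le\frac{w_1}8\cdot320+\frac{w_1}{32}\le41w_1 .$$
Hence $4\le41w_1t_1+\nu$, and $t_1>1/(16w_1)=T$. ∎

### B.2 The loss before time $T$

Let $\gamma\ge0$ be the least number such that
$$x_k(t)\le\bar x_k:=2^{3-k}+\gamma\qquad\text{for all }0\le k\le n,\ t\le T.$$
For $k=0,1$ this inequality holds even with $\gamma=0$. The sequence $\bar x_k$ is decreasing and $w_k\bar x_k$ is nondecreasing.

Let $k\ge2$, and let $j$ be any child of $k$. Their stages are closed on $[0,T]$, so Lemma A.1 gives
$$J_k\le\frac{64w_{p(k)}\bar x_{p(k)}}\kappa\le\frac{64w_k\bar x_k}\kappa,\qquad-J_j\le G_jx_j\le\frac{w_k\bar x_k}\kappa .$$
Thus $b_k\le w_k(-x_k/8+65\bar x_k/\kappa)$, which is nonpositive when $x_k>\bar x_k/2$. Lemma A.3 gives $x_k\le\bar x_k/2+2\nu$. By minimality, $\gamma\le\gamma/2+2\nu$, so $\gamma\le4\nu$. Since $w_k\le1/4$, it follows that
$$w_kx_k^2\le128w_0+8\nu^2\qquad\text{on }[0,T].$$

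On this interval $G_k\le w_{p(k)}\le w_k$ for every $k\ge1$. By (A.1),
$$\omega w_k\Lambda(c_kx_k)\le\tfrac18w_kc_k^2x_k^2,\qquad\omega W_k\Lambda(z_k)\le\tfrac23c_k^2\bigl(w_kx_k^2+2^{12}w_{p(k)}x_{p(k)}^2\bigr).$$
Sum these bounds using (4.2), which also gives $\sum_kc_k^2\le2c_0^2\le\rho^2/8$. We obtain
$$\mathcal L_c\le\Bigl(\frac18+\frac23+\frac1{96}\Bigr)\sum_{k=0}^nw_kc_k^2x_k^2\le\rho^2(16w_0+\nu^2)=\rho^2\Bigl(\frac1{2T}+\nu^2\Bigr).\tag{B.4}$$

For the remaining coordinate, put $\tilde x(t)=1+\int_0^tb_*$. Then $|\tilde x-x_*|\le\nu$, and $\tilde x'\le-x_*/14\le-(\tilde x-\nu)/14$ almost everywhere. Hence $x_*\le e^{-t/14}+2\nu$, and
$$\mathcal L_*\le\tfrac18c_n^2x_*^2\le\rho^2(e^{-t/7}+\nu^2).$$
Together with (B.4) and Lemma A.2, this proves item 2 for both the flow and SGD.

### B.3 The initial loss and the relapse

By (A.1),
$$\tfrac3{16}\omega c_n^2\le\mathcal L_*(\theta_0)\le\tfrac12\omega c_n^2 .$$
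Since $\omega\ge1/5$ and $c_n^2\ge2^{-19}\rho^2/17$, item 1 follows.

Equation (B.4), applied to the flow at time zero, gives $\mathcal L_c(\theta_0)\le\rho^2/(2T)$. For large $\kappa$, therefore, $\mathcal L(\theta_0)\le\frac34\omega c_n^2$.

Take $t^\star=t_n$, which lies in $(T,384T]$ by Proposition B.1. Since $x_n(t^\star)\ge4$ and $w_n=1/4$, equation (A.2) gives
$$\mathcal L(\theta(t^\star))\ge\omega\cdot\tfrac14\cdot\tfrac38\cdot16c_n^2=\tfrac32\omega c_n^2\ge2\mathcal L(\theta_0).$$
This proves item 3. ∎

## Appendix C. Proof of Theorem 5.1

**Estimates at one prefix.** Let $\zeta=\theta-\theta_T$, with $\|\zeta\|\le2\rho$. Fix a prefix $s$, and let $\mathbb E_a$ denote expectation under $\pi_\theta(\cdot\mid s)$. Put
$$\psi=\nabla\log\pi_\theta,\qquad H_s=\mathbb E_a\psi\psi^\top,\qquad r=\log\frac{\pi_\theta}{\pi_{\theta_T}}-\ell,\qquad\sigma^2=\mathbb E_ar^2 .$$
The variable $r$ is $f_\theta-f_{\theta_T}$ minus its mean. Thus $|r|\le2\|\zeta\|\le1/2$ and $\sigma\le\|\zeta\|$. Using $e^{-r}\le1-r+r^2$, we get $\ell=\ln\mathbb E_ae^{-r}\le\sigma^2$.

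Differentiation gives
$$\nabla\ell=\mathbb E_a[r\nabla f_\theta],\qquad\nabla^2\ell=\mathbb E_a[(1+r)\psi\psi^\top]+\mathbb E_a[r\nabla^2f_\theta].$$
By Taylor's theorem, $\langle\zeta,\nabla f_\theta\rangle$ is within $2\beta\rho^2$ of $f_\theta-f_{\theta_T}$. Consequently,
$$\|\nabla\ell\|\le\sigma,\qquad\nabla^2\ell\succeq\tfrac12H_s-\beta\sigma I,\qquad2\langle\zeta,\nabla\ell\rangle\ge2\sigma^2-4\beta\rho^2\sigma\ge\sigma^2-4\beta^2\rho^4.\tag{C.1}$$

**The integrated loss.** Define
$$V=\mathbb E\frac1N\sum_i\sigma^2(s_i),\qquad H=\mathbb E\frac1N\sum_iH_{s_i},\qquad X=g^\top Hg .$$
Then $\mathcal L\le V$. The field $g$ is $C^1$, and while the flow remains in the ball, (C.1) gives $\frac d{dt}\|\zeta\|^2\le-V+4\beta^2\rho^4$. For $t\le T_{\rm loc}$, this yields
$$\|\zeta(t)\|^2+\int_0^tV\le2\rho^2.\tag{C.2}$$
The flow therefore cannot reach the boundary of the ball by that time, and (5.1) follows.

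**Regrowth of the gradient.** The token scores are martingale differences, so
$$\mathbb E\langle g,S\rangle^2=\mathbb E\sum_{i=1}^Ng^\top H_{s_i}g\le MX.\tag{C.3}$$
By (C.1) and Jensen's inequality, $\mathbb E\langle g,\nabla\widehat{\mathcal L}\rangle^2\le V\|g\|^2$. Differentiating $g$, including its rollout distribution, and applying Cauchy–Schwarz gives
$$\begin{aligned}\frac d{dt}\|g\|^2&=-2\,\mathbb E[g^\top\nabla^2\widehat{\mathcal L}\,g]-2\,\mathbb E[\langle g,\nabla\widehat{\mathcal L}\rangle\langle g,S\rangle]\\&\le-X+2\beta\sqrt V\|g\|^2+2\sqrt{MVX}\,\|g\|\\&\le-\tfrac12X+\xi\|g\|^2,\end{aligned}\tag{C.4}$$
where $\xi=2\beta\sqrt V+2MV$. By (C.2) and Cauchy–Schwarz in time,
$$\int_0^t\xi\le2\beta\sqrt{2\rho^2t}+4\kappa\le\sqrt2+4\kappa .$$
Grönwall's inequality proves (5.2), since $e^{1/\sqrt2}<3$.

**The last iterate.** By (C.2), every rollout has $\widehat{\mathcal L}\le2\rho^2$, so $\mathbb E\widehat{\mathcal L}^2\le2\rho^2V$. With (C.3),
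$$\frac d{dt}\mathcal L=-\|g\|^2-\mathbb E[\widehat{\mathcal L}\langle g,S\rangle]\le-\|g\|^2+\sqrt{2\kappa VX}.$$
Let $\Phi=t^2\|g\|^2+2t\mathcal L$. Combining this inequality with (C.4), the terms $\pm2t\|g\|^2$ cancel, and
$$\dot\Phi\le\xi\Phi+2V-\tfrac12t^2X+2t\sqrt{2\kappa VX}\le\xi\Phi+(2+4\kappa)V .$$
Since $\Phi(0)=0$, Grönwall's inequality and (C.2) give
$$2t\mathcal L\le\Phi\le2\rho^2(2+4\kappa)e^{\sqrt2+4\kappa}\le18e^{6\kappa}\rho^2 .$$
This is (5.3). ∎

## Appendix D. Proofs of the corollaries

**Corollary 5.2.** The upper bound is (5.3) with $\beta=0$.

For the lower bound, give the prompt of Theorem 4.1 probability $2^{28}\varepsilon$, and assign the remaining probability to a prompt with zero features. This multiplies both $\mathcal L$ and $g$ by $2^{28}\varepsilon$. At time $2^{-28}t^\star/\varepsilon$, the new flow has loss at least $2\varepsilon\rho^2$.

For the last claim, return to the original instance. By (A.1) and $0\preceq H\preceq I$,
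$$\|g\|^2\le\langle\theta,g\rangle\le2\mathcal L,\qquad\rho\|g\|\ge\langle\theta,g\rangle\ge\mathcal L .$$
Thus $\|g\|\le2\rho/\sqrt T$ at time $T$, while $\|g\|\ge2^{-27}\rho$ at time $t^\star>T$. Any valid factor in (5.2) is therefore at least $2^{-28}\sqrt T$. ∎

**Corollary 5.3.** The vector $u_*$ is an eigenvector of $H(\theta_0)$ with eigenvalue $\lambda_*>1/14$. By (A.1) and (B.4),
$$E_\Delta(1/14)\le\tfrac12(4c_0u_0)^\top H(\theta_0)(4c_0u_0)\le\mathcal L_c(\theta_0)\le\rho^2/T .$$
At time $t^\star$, the loss therefore exceeds the first two terms of (3.1), with $\delta=1/14$, by at least $2^{-28}\rho^2$.

For large $M$, take $\rho=\sqrt{\kappa_0/M}$, so that $t^\star\le384\cdot2^{\kappa_0}$. If $t^\star$ lies outside the asserted interval, then $C\rho>1/t^\star$. Otherwise, $C\rho+14(C\rho)^2\ge2^{-28}$. In both cases $C\rho$ is at least a positive absolute constant, so $C=\Omega(\sqrt M)$. ∎
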